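# A coupling proof of the almost sure convergence of adaptive allocation procedures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baldi Antognini and Zagoraiou showed that the allocation proportion of an adaptive design converges almost surely to the downcrossing of its allocation function, with or without covariates. In this paper we give a short proof of their theorem, in all its versions. The design is compared with a coin of fixed bias driven by the same random numbers. If the bias exceeds the downcrossing then, from some step on, the design cannot gain or extend a lead over the coin. The only limit theorem required is the strong law of large numbers for independent coin tosses. No martingales or last-passage times appear, and the allocation function need not be monotone or continuous.

**Keywords:** Biased Coin Designs; CARA procedures; coupling; downcrossing; Response-Adaptive designs.

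## 1. Introduction

Since Efron's Biased Coin Design [5], many rules have been proposed for randomizing each patient of a clinical trial in the light of the data already collected. Some seek balance across prognostic factors [1, 12, 13]. Others steer the assignments towards a target estimated from the responses [9, 11], which may vary with the patient's covariates [3, 18]. For each of them, the first theoretical question is whether the allocation proportion converges.

Baldi Antognini and Zagoraiou [4] gave a common answer in terms of downcrossings, a notion due to Hill, Lane and Sudderth [8]. Their most general result, Theorem 6.1, treats Covariate-Adjusted Response-Adaptive designs with categorical covariates. Their Theorems 3.1, 3.2, 4.1 and 5.1 are its counterparts for the other classes of designs.

Their proofs follow Hu, Zhang and He [11]. The allocation count is split into a martingale and a compensator, and both are estimated from the last time the proportion was below its moving target. The recent analysis of Yagouti, Degenne and Kaufmann [16] follows the same scheme. The other established route is Stochastic Approximation (see [4, Section 7] and [17]).

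In this paper we derive all five theorems from one deterministic lemma, whose proof is a single chain of implications. Its two ingredients have precedents. Driving two processes by the same uniform variables is a standard coupling, and to our recollection such comparisons between urn processes already appear in [8]. The observation that the excess of an over-sampled treatment cannot grow underlies the deterministic tracking lemmas of Garivier and Kaufmann [7, Appendix B]. What we add is to measure this excess against a coupled coin, so that the observation holds path by path for randomized rules too.

Section 2 fixes the notation and Section 3 proves the lemma. Sections 3–6 state the five theorems, numbered as in [4]. The entire proof of the main result, Theorem 6.1, consists of representation (2.1), Lemma 3.1 and Appendix A.2. Section 6.1 discusses some applications made in [4] that need a separate argument, and Section 7 compares the methods.

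## 2. Notation

Patients are assigned one at a time to treatment $A$ ($\delta_n=1$) or $B$ ($\delta_n=0$). Put $\widetilde N_n=\sum_{i\le n}\delta_i$ and $\pi_n=\widetilde N_n/n$. Let $\Im_n$ be the $\sigma$-field generated by the assignments, responses and covariates of the first $n$ patients. The covariates $Z_n$, when present, are i.i.d., and $Z_{n+1}$ is independent of $\Im_n$.

Let $\alpha_n=\Pr(\delta_{n+1}=1\mid\mathcal G_n)$, where $\mathcal G_n=\Im_n$ in Sections 3–5 and $\mathcal G_n=\sigma(\Im_n,Z_{n+1})$ in Section 6. We may assume that the assignments are generated in the usual way:

$$
\delta_{n+1}=\mathbf 1\{U_{n+1}\le\alpha_n\},\qquad U_1,U_2,\dots\ \text{i.i.d. uniform on }(0,1). \tag{2.1}
$$

Indeed, take i.i.d. uniforms $V_n$ independent of the trial. Set $U_{n+1}=\alpha_nV_{n+1}$ if $\delta_{n+1}=1$, and $U_{n+1}=\alpha_n+(1-\alpha_n)V_{n+1}$ otherwise. Then $U_{n+1}$ is uniform conditionally on $\mathcal G_n$ and $V_1,\dots,V_n$, and (2.1) holds a.s. In Section 6, the same fact shows that the pairs $(Z_n,U_n)$ are i.i.d. with independent components.

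A coin of fixed bias $c$, run on the same numbers, would assign

$$
B_n(c)=\#\{i\le n:U_i\le c\}
$$

patients to $A$. Call a sequence $(U_n)$ *equidistributed* if $B_n(c)/n\to c$ for every rational $c\in(0,1)$. By the strong law of large numbers, the sequence in (2.1) is a.s. equidistributed.

## 3. Assignment-Adaptive designs

The following lemma concerns sequences of numbers and involves no probability.

**Lemma 3.1.** *Let $(U_n)$ be equidistributed, let $\alpha_n,t_n\in[0,1]$, and let $\delta_{n+1}=\mathbf 1\{U_{n+1}\le\alpha_n\}$.*

*(a) If, for all large $n$, $\pi_n>t_n$ implies $\alpha_n\le t_n$, then $\limsup\pi_n\le\limsup t_n$.*

*(b) If, for all large $n$, $\pi_n<t_n$ implies $\alpha_n\ge t_n$, then $\liminf\pi_n\ge\liminf t_n$.*

*Proof.* (a) Take any rational $c$ with $\limsup t_n<c<1$; if there is none, the claim is trivial. Let $G_n=\widetilde N_n-B_n(c)$ be the lead of the design over the coin. For all large $n$, both $c$ and $B_n(c)/n$ exceed $t_n$, and so

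$$
G_n\ge0\ \Longrightarrow\ \pi_n>t_n\ \Longrightarrow\ \alpha_n<c\ \Longrightarrow\ \delta_{n+1}\le\mathbf 1\{U_{n+1}\le c\}\ \Longrightarrow\ G_{n+1}\le G_n .
$$

If instead the integer $G_n$ is negative, then $G_{n+1}\le0$. Thus $G_n$ is bounded above, and dividing by $n$ gives $\limsup\pi_n\le c$.

(b) Take a rational $c$ with $0<c<\liminf t_n$ and reverse the inequalities in the chain. Then $G_n$ is bounded below, so $\liminf\pi_n\ge c$. ∎

An Assignment-Adaptive (AA) design has $\alpha_n=\varphi^{\rm AA}(\pi_n)$ for $n\ge1$.

**Definition 3.1.** A point $t\in[0,1]$ is a *downcrossing* of $\psi:[0,1]\to[0,1]$ if $\psi(x)\ge t$ whenever $x<t$, and $\psi(x)\le t$ whenever $x>t$.

**Theorem 3.1.** *If $t$ is a downcrossing of $\varphi^{\rm AA}$, then $\pi_n\to t$ a.s.*

*Proof.* Apply Lemma 3.1 with $t_n=t$. ∎

**Example 3.1.** Efron's coin has $\alpha_n\ge1/2$ when $\pi_n<1/2$ and $\alpha_n\le1/2$ when $\pi_n>1/2$. Hence $\pi_n\to1/2$ a.s.

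**Remark 3.1.** In this theorem and in all those below, the allocation function may change with $n$, provided that its downcrossing does not. The proofs are unaffected.

### 3.1. The case of several treatments

With $K$ treatments, let $\boldsymbol\pi_n=(\pi_{n1},\dots,\pi_{nK})$ be the vector of allocation proportions. The next patient receives treatment $k$ with probability $\varphi^{\rm AA}_k(\boldsymbol\pi_n)$.

**Definition 3.2.** A point $\mathbf t\in[0,1]^K$ is a *vectorial downcrossing* of $(\psi_1,\dots,\psi_K)$ if, for every $k$ and every $\mathbf x$,

$$
x_k<t_k\ \Rightarrow\ \psi_k(\mathbf x)\ge t_k,\qquad x_k>t_k\ \Rightarrow\ \psi_k(\mathbf x)\le t_k .
$$

**Theorem 3.2.** *If $\mathbf t$ is a vectorial downcrossing of $(\varphi_1^{\rm AA},\dots,\varphi_K^{\rm AA})$, then $\boldsymbol\pi_n\to\mathbf t$ a.s.*

*Proof.* Fix $k$, regard treatment $k$ as $A$ and all the others as $B$, and apply Lemma 3.1 with the constant target $t_k$. ∎

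## 4. Response-Adaptive designs

Let $\hat\gamma_n$ estimate the parameter $\gamma$ of the response model from the first $n$ patients. After a finite pilot stage, a Response-Adaptive (RA) design has $\alpha_n=\varphi^{\rm RA}(\pi_n;\hat\gamma_n)$.

**Definition 4.1.** A function $t:\mathbb R^d\to[0,1]$ is a *generalized downcrossing* of $\psi(x;y)$ if $t(y)$ is a downcrossing of $\psi(\cdot\,;y)$ for every $y$.

As in [4], the estimator is assumed to be consistent. This can be understood in two ways, and we cover both. From now on, one of the following conditions is in force.

- **(C1)** $\hat\gamma_n\to\gamma$ a.s.
- **(C2)** Almost surely, $(\hat\gamma_n)$ is bounded, and it tends to $\gamma$ if both treatments are assigned infinitely often (in Section 6, within every stratum). Moreover, the downcrossing takes its values in $(0,1)$.

**Remark 4.1.** Condition (C2) is what [4, Appendices A.1 and A.2] uses when consistency is assumed only for i.i.d. samples. To see why it holds when each treatment's parameter is estimated from its own responses, draw an i.i.d. list of responses for each treatment in advance. Each estimate then either stops changing or runs through a consistent sequence, as observed in [11].

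The restriction to $(0,1)$ is also used in [4], and it is automatic for strictly decreasing rules. It cannot be dropped from (C2), since an unlucky pilot stage could then exclude a treatment forever.

**Theorem 4.1.** *If $\varphi^{\rm RA}$ has a continuous generalized downcrossing $t$, then $\pi_n\to t(\gamma)$ a.s.*

*Proof.* See Appendix A.1. ∎

**Example 4.1.** For the Doubly-adaptive Biased Coin Design [9] and for the discontinuous ERADE [11], the chosen target $\pi^*$ is a generalized downcrossing. If $\pi^*$ is continuous, then $\pi_n\to\pi^*(\gamma)$ a.s.

## 5. CARA designs with continuous covariates

A Covariate-Adjusted Response-Adaptive (CARA) design may also use the covariate of the incoming patient and a statistic $S_n$ of $Z_1,\dots,Z_n$. Following [4], we assume that $S_n\to\varsigma$ a.s. We write $y_n=(\hat\gamma_n,S_n)$.

Suppose that, after the pilot stage,

$$
\Pr(\delta_{n+1}=1\mid\Im_n,Z_{n+1})=\varphi^{\rm CARA}\bigl(\pi_n;y_n,f(Z_{n+1})\bigr)
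$$

for a known function $f$. Put $\tilde\varphi(x;y)=E\bigl[\varphi^{\rm CARA}(x;y,f(Z_1))\bigr]$.

**Theorem 5.1.** *If $\tilde\varphi$ has a continuous generalized downcrossing $t$, then $\pi_n\to t(\gamma,\varsigma)$ a.s.*

*Proof.* See Appendix A.1. ∎

## 6. CARA designs with categorical covariates

Now let the covariates define finitely many strata $z$, with probabilities $p_z>0$. Let $N_n(z)$ be the number of the first $n$ patients who fall in stratum $z$. Let $\pi_n(z)$ be the proportion of these assigned to $A$, taken to be $1/2$ while the stratum is empty. Write $\boldsymbol\pi_n=(\pi_n(z))_z$. After the pilot stage,

$$
\Pr(\delta_{n+1}=1\mid\Im_n,Z_{n+1}=z)=\varphi_z(\boldsymbol\pi_n;y_n).
$$

The rule in one stratum may thus depend on the data from all strata.

**Definition 6.1.** A family of functions $t_z:\mathbb R^d\to[0,1]$ is a *vectorial generalized downcrossing* of $(\varphi_z)_z$ if, for every $z$, $\mathbf x$ and $y$,

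$$
x_z<t_z(y)\ \Rightarrow\ \varphi_z(\mathbf x;y)\ge t_z(y),\qquad x_z>t_z(y)\ \Rightarrow\ \varphi_z(\mathbf x;y)\le t_z(y). \tag{6.1}
$$

**Theorem 6.1.** *If $(\varphi_z)_z$ has a continuous vectorial generalized downcrossing $(t_z)_z$, then almost surely*

$$
\pi_n(z)\to t_z(\gamma,\varsigma)\ \text{ for every }z,\qquad\text{and}\qquad \pi_n\to\sum_zp_z\,t_z(\gamma,\varsigma).
$$

*Proof.* See Appendix A.2. ∎

The statement in [4] further assumes that each $\varphi_z$ is componentwise decreasing, that the downcrossing is unique, and that it is a fixed point at $(\gamma,\varsigma)$. None of these is needed.

**Example 6.1.** The Reinforced Doubly-adaptive Biased Coin Design [3] satisfies (6.1) with $t_z$ equal to the target of stratum $z$. It therefore converges to any continuous target in every stratum.

### 6.1. Covariate-Adaptive designs with categorical covariates

This subsection clarifies the scope of Theorem 6.1 and is not used in its proof. Let $D_n(z)=N_n(z)[2\pi_n(z)-1]$ be the imbalance in stratum $z$.

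The Covariate-Adaptive Biased Coin Design [2] satisfies (6.1) with $t_z=1/2$. So does Atkinson's design [1] for the model with all interactions. Both are therefore asymptotically balanced in every stratum.

In [4] the theorem is also applied to Pocock and Simon's minimization, on the grounds that this rule is componentwise decreasing and fixes the balanced vector. However, minimization does not satisfy (6.1). A stratum with a slight excess of $A$ is pushed further towards $A$ if its margins show an excess of $B$.

One might hope to require (6.1) only when all coordinates of $\mathbf x$ lie on the same side of the downcrossing. The theorem would then be false, even with the three further assumptions of [4].

**Example 6.2.** Take three equally likely strata, indexed modulo 3. Put $s_z=\operatorname{sgn}(x_z-1/2)$ and

$$
\varphi_z(\mathbf x)=\tfrac12-\tfrac12\operatorname{sgn}(2s_{z+1}+s_{z+2}).
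$$

This rule is componentwise decreasing (in the weak sense, as minimization is). The balanced vector is a fixed point and satisfies the relaxed condition. No other $\mathbf t\in(0,1)^3$ satisfies it. Indeed, if $t_{z+1}<1/2$ then $\varphi_z=1$ just above $\mathbf t$, and if $t_{z+1}>1/2$ then $\varphi_z=0$ just below $\mathbf t$.

Suppose that $\mathbf D_n=(D_n(1),D_n(2),D_n(3))$ has both a positive and a negative entry. Up to rotation and a global change of sign, its sign pattern is $(+,0,-)$ or $(+,+,-)$. In the first case, any arrival moves the imbalance of its stratum away from zero. In the second case, arrivals in strata 2 and 3 do so.

Hence both signs persist, and $\|\mathbf D_n\|_1$ has conditional expected increment at least $1/3$. The event $\mathbf D_2=(1,0,-1)$ has positive probability, and conditionally on it $E\|\mathbf D_n\|_1\ge n/3$ for all $n\ge2$. By bounded convergence, $\boldsymbol\pi_n$ does not tend to the balanced vector a.s.

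Monotonicity and a fixed point are therefore not enough, and the remaining worked examples of [4, Section 6.1] need their own argument. We recall these rules, writing $\varepsilon_n=2\delta_n-1$.

*Minimization* [12, 13]. For two factors, let $z=(j,l)$ and

$$
\Lambda_n(z)=\omega_gD_n(\cdot,\cdot)+\omega_TD_n(j,\cdot)+\omega_WD_n(\cdot,l)+\omega_sD_n(j,l).
$$

A dot denotes summation over that index, and the weights are non-negative with sum 1. From the first patient on, $A$ is assigned with probability $q$, $1/2$ or $1-q$ according as $\Lambda_n(Z_{n+1})$ is negative, zero or positive. Pocock and Simon's method has $\omega_T=\omega_W=1/2$.

*Atkinson's design* [1]. Let $f(z)$ be the vector of regressors, including the constant, and suppose that $\Sigma=E[f(Z_1)f(Z_1)^\top]$ is nonsingular. Put

$$
\Sigma_n=\frac1n\sum_{i\le n}f(Z_i)f(Z_i)^\top,\qquad b_n=\sum_{i\le n}\varepsilon_if(Z_i),\qquad h_n=\frac1n f(Z_{n+1})^\top\Sigma_n^{-1}b_n .
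$$

Once $\Sigma_n$ is invertible, $\alpha_n=(1-h_n)^2/[(1-h_n)^2+(1+h_n)^2]$.

**Proposition 6.1.** *Almost surely $\pi_n(z)\to1/2$ for every $z$:*

*(i) under minimization with $1/2\le q<1$, and under Pocock and Simon's method also with $q=1$;*

*(ii) under Atkinson's design.*

*Proof.* See Appendix A.3. ∎

We claim no novelty for this proposition. For $q<1$, part (i) follows from the sharper results of Hu and Zhang [10], whose drift and symmetry arguments we borrow. Part (ii) is a standard quadratic Lyapunov computation.

## 7. Coupling, last-passage times and stochastic approximation methods

For a moving target $t_n$, the last-passage proofs [4, 11, 16] first establish that $t_n$ has a limit. They then introduce a martingale and the last time at which $\pi_n\le t_n$, and bound the martingale increment and the sums of targets since that time. With strata, [4] also selects the stratum whose last passage is the latest, and must transfer its convergence to the others.

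Lemma 3.1 removes all of these steps. The fixed level $c$ makes the motion of the target irrelevant, so its convergence need not be known in advance. The randomization noise is shared by the design and the coin, so their difference needs no probabilistic estimate. Finally, a deterministic lemma can be applied to each stratum separately, however the strata interact.

Stochastic Approximation handles a fixed target $t$ quickly, but relies on the almost-supermartingale theorem of Robbins and Siegmund [14]. For a moving target, its direct application leaves errors of order $|t_n-t|/n$, and consistency alone does not make these summable.

Under further regularity conditions, both earlier methods also give asymptotic normality, which the present argument does not address.

## Appendix

### A.1. Proof of Theorems 4.1 and 5.1

Theorem 4.1 is the case of Theorem 5.1 without covariates. Since $Z_{n+1}$ is independent of $\Im_n$, we have $\alpha_n=\tilde\varphi(\pi_n;y_n)$ after the pilot stage. Lemma 3.1 gives, almost surely,

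$$
\liminf t(y_n)\le\liminf\pi_n\le\limsup\pi_n\le\limsup t(y_n). \tag{A.1}
$$

Under (C2), $(y_n)$ is bounded, so by continuity $t(y_n)$ stays away from 0 and 1. By (A.1), both treatments are assigned infinitely often, and therefore (C1) holds. Under (C1), both ends of (A.1) equal $t(\gamma,\varsigma)$. ∎

### A.2. Proof of Theorem 6.1

Fix a stratum $z$. By the strong law for the i.i.d. pairs $(Z_i,U_i)$, almost surely $N_n(z)/n\to p_z>0$ and

$$
\frac{\#\{i\le n:\ Z_i=z,\ U_i\le c\}}{N_n(z)}\to c\qquad\text{for every rational }c\in(0,1).
$$

So the numbers $U_i$ of the patients in stratum $z$ form an equidistributed sequence.

Apply Lemma 3.1 to these patients alone. When patient $n+1$ is one of them, their current allocation proportion is $\pi_n(z)$ and the allocation probability is $\varphi_z(\boldsymbol\pi_n;y_n)$. With $t_z(y_n)$ as the target, the hypotheses of the lemma are exactly (6.1). The proportion $\pi_n(z)$ is constant between arrivals in the stratum, and the targets used form a subsequence of $(t_z(y_n))$. Hence

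$$
\liminf t_z(y_n)\le\liminf\pi_n(z)\le\limsup\pi_n(z)\le\limsup t_z(y_n). \tag{A.2}
$$

Under (C2), $(y_n)$ is bounded, so every $t_z(y_n)$ stays away from 0 and 1. By (A.2), both treatments are assigned infinitely often in every stratum, and therefore (C1) holds. Under (C1), both ends of (A.2) equal $t_z(\gamma,\varsigma)$. Finally,

$$
\pi_n=\sum_z\frac{N_n(z)}{n}\,\pi_n(z)\to\sum_zp_z\,t_z(\gamma,\varsigma).\qquad∎
$$

### A.3. Proof of Proposition 6.1

(i) The case $q=1/2$ is complete randomization, so let $q>1/2$. We use Foster's criterion [6]: an irreducible Markov chain on a countable set is positive recurrent if some non-negative function has an expected one-step increment that is finite everywhere and at most $-1$ outside a finite set.

Let $X_n$ be the integer vector of those global, marginal and within-stratum imbalances whose weight is positive. It is a Markov chain with $X_0=0$ and $X_{n+1}=X_n+\varepsilon_{n+1}v_{Z_{n+1}}$, for certain 0–1 vectors $v_z$. In the inner product weighted by the $\omega$'s, $\Lambda_n(z)=\langle X_n,v_z\rangle$ and $\|v_z\|=1$. Therefore

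$$
E\bigl[\|X_{n+1}\|^2-\|X_n\|^2\mid X_n=x\bigr]=1-2(2q-1)\sum_zp_z\,|\langle x,v_z\rangle| .
$$

The sum is a norm on the span of the $v_z$. So the right side is at most $-1$ at all but finitely many states.

Next, every state reachable from 0 leads back to 0. For $q<1$, each step can be undone. For Pocock and Simon's method with $q=1$, write $x=(a,b)\ne0$ for the two vectors of marginal imbalances, so that $\sum_j a_j=\sum_l b_l$. There are two cases.

- If $a_jb_l>0$ for some $j,l$, an arrival in $(j,l)$ lowers $\|x\|_1$ by 2.
- Otherwise, equality of the sums forces one of $a,b$ to vanish and the other to have entries of both signs. Say $b=0$ and $a_j>0>a_{j'}$. For any $l$, arrivals in $(j,l)$ and then $(j',l)$ lower $\|x\|_1$ by 2.

By Foster's criterion, the successive return times $\tau_k$ to 0 have i.i.d. increments with finite mean. The changes of $D_n(z)$ over successive excursions are i.i.d. and bounded in absolute value by the excursion lengths. They are symmetric, because exchanging $A$ and $B$ preserves the law of the design and the times $\tau_k$. Thus they have mean zero.

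The strong law now gives $D_{\tau_k}(z)/k\to0$ and $(\tau_{k+1}-\tau_k)/k\to0$ a.s. It follows that $D_n(z)/n\to0$, and so $\pi_n(z)\to1/2$.

(ii) Let $m_n=2\alpha_n-1$ be the conditional mean of $\varepsilon_{n+1}$. For large $n$ it equals $-2h_n/(1+h_n^2)$, so $m_nh_n\le0$. Put $g_n=n^{-1}f(Z_{n+1})^\top\Sigma^{-1}b_n$. The $g_n$ are uniformly bounded, and $g_n-h_n\to0$ a.s. because $\Sigma_n\to\Sigma$. Hence $m_ng_n\le o(1)$, and $Q_n=b_n^\top\Sigma^{-1}b_n$ satisfies

$$
Q_{n+1}-Q_n=2ng_n\varepsilon_{n+1}+O(1)\le2ng_n(\varepsilon_{n+1}-m_n)+o(n)\quad\text{a.s.}
$$

The series $\sum_n g_n(\varepsilon_{n+1}-m_n)/n$ converges a.s., since its partial sums form an $L^2$-bounded martingale. Kronecker's lemma then gives $Q_n=o(n^2)$. So $b_n/n\to0$, $h_n\to0$ and $\alpha_n\to1/2$. Apply Lemma 3.1 within each stratum, as in Appendix A.2, with $t_n=\alpha_n$. ∎
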